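# A Sharp Threshold and a Dictatorship Theorem for Weak Independence of Approximate Clones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two candidates are approximate clones if almost every voter ranks them adjacently. A voting rule is *weakly independent* of approximate clones if, in every such pair, at least one member can withdraw without changing the outcome. Delemazure (2026) showed that IRV, Ranked Pairs and Schulze fail this axiom with four candidates, and asked whether any sensible rule satisfies it.

We determine exactly how far Condorcet rules can go when the number of voters $n\ge 3$ is odd and at least four candidates may run. Some Condorcet rule satisfies the axiom for all pairs that are separated by at most one voter. No Condorcet rule satisfies it for all pairs that are at most two swaps away from being clones, even if the rule is not anonymous, neutral or resolute. The obstruction extends beyond majority voting. Suppose that a rule decides two-candidate elections neutrally and without ties, and that a candidate who wins all of them is its unique winner. With at least four candidates, tolerating two swaps then forces the rule to be a dictatorship or an inverse dictatorship. Finally, for a pool of four candidates and $n\ge 16k$, we construct an anonymous rule that tolerates $k$ separating voters and elects every Condorcet winner whose margins all exceed $3k$. This margin is optimal up to a constant factor.

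## 1 Introduction

When two similar candidates enter an election, each may take enough support from the other for both to lose. The standard protection against this is Tideman's (1987) *independence of clones*. It applies only to candidates that are adjacent on every ballot, so one unusual ballot is enough to void the guarantee.

Delemazure (2026) extended the axiom to candidates that are adjacent for all but a fraction $\alpha$ of the voters ($\alpha$-deletion clones), or that become adjacent after $\beta$ swaps per voter on average ($\beta$-swap clones). He showed that if *both* members of such a pair must be removable, the axiom is incompatible with majority rule on two candidates. He therefore proposed a weak version, in which *one* of the two must be removable.

The weak axiom appears well suited to Condorcet rules. They satisfy it whenever a Condorcet winner exists, and Delemazure obtained positive results for three candidates and for Smith sets of size at most three. Ranked Pairs and Schulze fail it with four candidates, but this leaves several questions open. Would a better Condorcet rule succeed? How many voters can separate a pair before the guarantee is lost? Would it help to compare candidates by something other than majority?

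### 1.1 Our contributions

We call a voter who does not rank two candidates adjacently a *dissenter* for that pair, and we call a two-candidate election a *duel*. The model is given in Section 2. All our negative results assume that at least four candidates may run.

In Section 3, we show that for odd $n\ge3$, no Condorcet rule is weakly independent of $(2/n)$-swap clones. For even $n\ge 6$, the same holds with $4/n$ (Theorem 3.4). Nothing else is assumed about the rule.

We then consider *duel-consistent* rules, in which duels are never tied and a candidate who wins all its duels is the unique winner. If such a rule is neutral on duels and weakly independent of $(2/n)$-swap clones, it is a dictatorship or an inverse dictatorship (Theorem 3.6). Without neutrality, and on a large enough pool of candidates, it is dictatorial, inversely dictatorial or imposed on a large subpool (Theorem 3.7).

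In Section 4, we show that $2/n$ cannot be lowered. Every monotone, neutral and tie-free way of deciding duels extends to a duel-consistent rule that tolerates one dissenter, for any number of candidates. The rule even tolerates any number of dissenters who all order the pair in the same way (Theorem 4.3). For odd $n\ge 3$, Condorcet rules can thus satisfy the weak axiom exactly when $\alpha<2/n$, and likewise for $\beta$ (Corollary 4.5).

In Section 5, we ask how much of the Condorcet criterion must be given up to tolerate $k$ dissenters. For a pool of four candidates and $n\ge16k$, one can guarantee the election of Condorcet winners with margins above $3k$ (Theorem 5.1), but not of those with margins of about $k/2$.

### 1.2 Related Work

The closest work is that of Delemazure (2026), whose definitions we use. His negative result for the weak axiom (Theorem 4.4 there) concerns three particular rules, and his general impossibility (Theorem 4.2 there) concerns the strong axiom. Like the proof of the latter, our proofs use profiles in which most voters cast one ranking or its reverse. Janeczko et al. (2024) and Faliszewski et al. (2026) study how to detect approximate clones. Recent axiomatic results on perfect clones include an impossibility theorem for Condorcet rules by Holliday (2026), which also assumes positive involvement and a resolvability condition, and a characterization of plurality by Goto (2026).

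Theorem 3.6 follows the tradition of Arrow (1950), of Wilson (1972), in whose theorem inverse dictators appear, and of the candidate-stability theorem of Dutta, Jackson and Le Breton (2001). A resolute rule whose winner never changes when a loser withdraws is duel-consistent and satisfies the weak axiom for all pairs. We need the axiom only for pairs that are within two swaps of being clones.

The procedure of Section 4 is classical. It computes the sophisticated voting outcome of an amendment agenda (Shepsle and Weingast, 1984; Banks, 1985; Miller, Grofman and Feld, 1990), and variants have been discussed as "chain climbing" on the election-methods mailing list. The idea of using one voter's ballot to keep clones together is due to Zavist and Tideman (1989). Our contribution there is the guarantee for approximate clones. It covers pairs in which one candidate Pareto-dominates the other, for which Döring, Brill and Heitzig (2025) study a stronger independence axiom.

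## 2 Preliminaries

We fix a set of voters $V=\{1,\dots,n\}$ and a *pool* of potential candidates. A profile $P=(\succ_1,\dots,\succ_n)$ consists of rankings of a finite non-empty subset $C$ of the pool, and $P_{-x}$ is its restriction to $C\setminus\{x\}$. We write $N(x,y)=\{i\in V: x\succ_i y\}$ and $M_{x,y}=|N(x,y)|-|N(y,x)|$. The symmetric difference of sets is denoted by $\triangle$.

A *voting rule* $f$ assigns a non-empty set $f(P)\subseteq C$ to every profile. It is *resolute* if this set is always a singleton, *anonymous* if it is invariant under permuting the voters, and *neutral* if it commutes with renaming the candidates. A *dictatorship* (resp. *inverse dictatorship*) always elects the first (resp. last) choice of one fixed voter.

**Definition 2.1.** Two candidates $x\neq y$ are *$\alpha$-deletion clones* if they have at most $\alpha n$ dissenters. Their *swap cost* is the number of candidates ranked strictly between them, summed over all voters. They are *$\beta$-swap clones* if this cost is at most $\beta n$.

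**Definition 2.2.** A pair $\{x,y\}$ is *safe* for $f$ in $P$ if, for at least one $P'\in\{P_{-x},P_{-y}\}$,

1. $f(P)\setminus\{x,y\}=f(P')\setminus\{x,y\}$, and
2. $f(P)$ meets $\{x,y\}$ if and only if $f(P')$ does.

The rule $f$ is *weakly independent* of $\alpha$-deletion clones (resp. $\beta$-swap clones) if all such pairs are safe in all profiles.

For the profile $P'$ in this definition, $f(P')\subseteq\{x,y\}$ implies $f(P)\subseteq\{x,y\}$, and $f(P')=\{z\}$ with $z\notin\{x,y\}$ implies $f(P)=\{z\}$.

Every dissenter adds at least one to the swap cost, so weak independence of $\alpha$-deletion clones implies weak independence of $\alpha$-swap clones. We therefore prove negative results for swaps and positive results for deletions.

**Definition 2.3.** Let $\mathcal W$ be a family of subsets of $V$. A coalition is *winning* if it belongs to $\mathcal W$, and *losing* if its complement does. Candidate $x$ *beats* $y$ if $N(x,y)\in\mathcal W$. A rule *respects* $\mathcal W$ if $f(P)=\{x\}$ whenever $x$ beats all other candidates of $P$.

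The *Condorcet rules* are those that respect $\{A:|A|>n/2\}$. We call $\mathcal W$ a *duel rule* if it contains exactly one of $A$ and $V\setminus A$ for each $A$, and *monotone* if it is closed under taking supersets.

**Definition 2.4.** A rule $f$ is *duel-consistent* if it has a single winner on every two-candidate profile, and $f(P)=\{x\}$ whenever $x$ wins the restriction of $P$ to $\{x,y\}$ for every $y\ne x$.

A duel-consistent rule that is neutral on two-candidate profiles respects a duel rule, namely the family of coalitions whose support makes a candidate win a duel.

## 3 Two Dissenting Voters

### 3.1 Cycles of approximate clones

In this subsection we fix four candidates of the pool, an integer $h\ge1$, and a family $\mathcal W$. We assume that $f$ respects $\mathcal W$ and is weakly independent of $(2h/n)$-swap clones. Thus every pair of swap cost at most $2h$ is safe. The letters $a,b,c,d$ denote the four candidates in an arbitrary order.

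We describe profiles relative to a coalition $D$. Every voter is assigned a word listing the candidates. Voters in $D$ cast their word as their ranking, and the others cast its reverse. Swap costs can be read directly from the words, and

$$N(x,y)=D\,\triangle\,\{i\in V: y\text{ precedes }x\text{ in the word of }i\}.\tag{1}$$

A *cycle type* is a triple $(D,J,L)$ of coalitions such that $J$ and $L$ are disjoint and have size at most $h$, $D$ is losing, and both $D\triangle J$ and $D\triangle L$ are winning. It defines a three-candidate profile $T(a,b,c)$, with the following words relative to $D$:

$$J:\ bac\qquad\quad L:\ acb\qquad\quad \text{others}:\ abc.$$

By (1), this is the profile with $N(a,b)=D\triangle J$, $N(b,c)=D\triangle L$ and $N(a,c)=D$. Hence $a$ beats $b$, $b$ beats $c$, and $c$ beats $a$.

**Example 3.1.** Consider majority voting with $n=2r+3$. Take $|D|=r+1$, and let $J$ and $L$ be distinct singletons outside $D$. Then $T(a,b,c)$ is

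$$r+1:\ a\succ b\succ c\qquad r:\ c\succ b\succ a\qquad 1:\ c\succ a\succ b\qquad 1:\ b\succ c\succ a.$$

Since $f$ need not be neutral, it may treat the 24 labelings of a cycle differently. The next lemma shows that it cannot often elect the first candidate.

**Lemma 3.2.** *For every cycle type, $f(T(a,b,c))$ is always a singleton, and it equals $\{a\}$ for at most 8 of the 24 ordered triples $(a,b,c)$.*

*Proof.* In $T=T(a,b,c)$, the pairs $\{a,b\}$ and $\{b,c\}$ have swap costs $|L|$ and $|J|$, so both are safe. The first gives $f(T)\subseteq\{a,b\}$ or $f(T)=\{c\}$. The second gives $f(T)\subseteq\{b,c\}$ or $f(T)=\{a\}$. Hence $f(T)$ is $\{a\}$, $\{b\}$ or $\{c\}$.

Call $(a,b,c)$ *good* if $f(T(a,b,c))=\{a\}$. We use the following two profiles, written relative to $D$.

| | $J$ | $L$ | others |
|---|---|---|---|
| $Q$ | $bdac$ | $acbd$ | $abdc$ |
| $Q'$ | $badc$ | $adcb$ | $adbc$ |

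*Step 1: if $(a,b,c)$ is good, then so is $(a,d,c)$.* We have $Q_{-d}=T(a,b,c)$ and $Q_{-b}=T(a,d,c)$. Moreover $N(b,d)=D$, so $d$ beats $b$. It follows that $f(Q_{-c})=\{a\}$ and $f(Q_{-a})=\{d\}$.

The pairs $\{c,d\}$ and $\{a,b\}$ both have swap cost $|J|+|L|$, so they are safe. Removing either $c$ or $d$ makes $a$ the unique winner, and thus $f(Q)=\{a\}$. As $f(Q_{-a})=\{d\}$, the pair $\{a,b\}$ can only be safe through the removal of $b$. Therefore $f(T(a,d,c))=\{a\}$.

*Step 2: $(a,b,c)$ and $(d,b,c)$ are not both good.* Suppose that they are. We have $Q'_{-d}=T(a,b,c)$ and $Q'_{-a}=T(d,b,c)$. Moreover $N(a,d)=D$, so $d$ beats $a$. It follows that $f(Q'_{-b})=\{c\}$ and $f(Q'_{-c})=\{d\}$. Three pairs are safe in $Q'$:

- The pair $\{a,d\}$ has cost $0$ and gives $f(Q')\subseteq\{a,d\}$.
- The pair $\{b,d\}$ has cost $|J|+|L|$ and gives $f(Q')=\{a\}$ or $f(Q')=\{c\}$.
- The pair $\{b,c\}$ has cost $2|J|$ and gives $f(Q')\subseteq\{b,c\}$ or $f(Q')=\{d\}$.

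The first two conditions force $f(Q')=\{a\}$, which contradicts the third.

Now fix $c$, and suppose that two good triples ending in $c$ start with different candidates $a$ and $d$. By Step 1, we may take the remaining candidate $b$ as the middle entry of both, contradicting Step 2. So all good triples ending in $c$ have the same first entry, and there are at most two of them. Summing over $c$ gives the bound. ∎

We now glue two cycle types together so that in every labeling, one of them must elect its first candidate.

**Lemma 3.3.** *There are no coalitions $D,I,J,L$ such that*

1. *$I$, $J$ and $L$ have size at most $h$, $J$ is disjoint from $I\cup L$, and either $I\cap L=\emptyset$ or $I=L$;*
2. *$D$ and $D\triangle J\triangle I$ are losing, while $D\triangle J$ and $D\triangle L$ are winning.*

*Proof.* Suppose that they exist. Define a profile $R$ relative to $D$ as follows.

| | $J$ | $L$ | $I$ | others |
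|---|---|---|---|---|
| if $I\cap L=\emptyset$ | $bcad$ | $adbc$ | $bacd$ | $abcd$ |
| if $I=L$ | $cabd$ | $adcb$ | (same as $L$) | $abcd$ |

In both cases, (1) gives

$$N(a,c)=D\triangle J,\qquad N(a,d)=D,\qquad N(b,d)=N(c,d)=D\triangle L.$$

In the first case, $N(a,b)=D\triangle J\triangle I$ and $N(b,c)=D$. In the second case these two values are exchanged. Either way, $c$ beats $b$ and $d$, and $b$ beats $a$ and $d$. Thus $f(R_{-a})=\{c\}$ and $f(R_{-c})=\{b\}$.

The other two restrictions are cycles. First, $R_{-b}=T(a,c,d)$ for the cycle type $(D,J,L)$. Second, let $D'=N(c,a)=V\setminus(D\triangle J)$, which is losing. The coalitions $N(c,b)$ and $N(b,a)$ are winning. They equal $D'\triangle J$ and $D'\triangle I$, in this order in the first case and in the opposite order in the second. So $R_{-d}=T'(c,b,a)$, where $T'$ is defined by the cycle type $(D',J,I)$ in the first case and $(D',I,J)$ in the second.

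The pairs $\{a,b\}$ and $\{c,d\}$ both have swap cost $|J|+|L|$ in the first case. In the second, their costs are $2|L|$ and $2|J|$. Hence both are safe. Recall from Lemma 3.2 that each cycle has a unique winner. If $f(T(a,c,d))\neq\{a\}$, then the pair $\{a,b\}$ forces $f(R)\subseteq\{c,d\}$. If $f(T'(c,b,a))\neq\{c\}$, then the pair $\{c,d\}$ forces $f(R)\subseteq\{a,b\}$. Since $f(R)$ is non-empty,

$$f(T(a,c,d))=\{a\}\quad\text{or}\quad f(T'(c,b,a))=\{c\}.$$

This holds for all 24 orderings $(a,b,c,d)$, and the two cycle types do not depend on the ordering. By Lemma 3.2, each alternative holds for at most 8 orderings, a contradiction. ∎

### 3.2 Condorcet rules

**Theorem 3.4.** *Let the pool contain at least four candidates. Let $h\ge1$, $n\ge3h$ and $n\equiv h\pmod 2$. If $f(P)=\{x\}$ whenever $M_{x,y}\ge h$ for all $y\ne x$, then $f$ is not weakly independent of $(2h/n)$-swap clones.*

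*In particular, no Condorcet rule is weakly independent of $(2/n)$-swap clones for odd $n\ge3$, or of $(4/n)$-swap clones for even $n\ge6$.*

*Proof.* The rule respects $\mathcal W=\{A:|A|\ge(n+h)/2\}$. Take $D$ of size $(n-h)/2$. Since $n\ge3h$, we can choose $I\subseteq D$ and disjoint $J,L\subseteq V\setminus D$, all of size $h$. Then $D$ and $D\triangle J\triangle I$ have size $(n-h)/2$, while $D\triangle J$ and $D\triangle L$ have size $(n+h)/2$. If $f$ were weakly independent of $(2h/n)$-swap clones, this would contradict Lemma 3.3. The last statement is the case $h\in\{1,2\}$. ∎

Thus, for every fixed $\alpha>0$ or $\beta>0$, all Condorcet rules fail the weak axiom once the electorate is large enough.

For a resolute rule, the first paragraph of the proof of Lemma 3.2 is not needed, so a violation occurs in one of the profiles $Q$, $Q'$ or $R$. In each of these, two overlapping majority cycles cover the four candidates. The Smith set (the smallest non-empty set whose members beat all non-members by majority) therefore has size four. Hence Delemazure's positive result for Smith sets of size at most three (Theorem 4.6 there) does not extend to size four for any resolute Condorcet rule.

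### 3.3 Arbitrary duel rules

One might hope to escape Theorem 3.4 by weighting the voters or grouping them into districts. The next lemma shows that the coalitions of Lemma 3.3 exist for every duel rule that depends on more than one voter.

Fix a duel rule $\mathcal W$. The *status* of a coalition is whether it is winning or losing. Voter $i$ is *pivotal* at $A$ if $A$ and $A\triangle\{i\}$ have different statuses. A coalition is *critical* if at least two voters are pivotal at it. We omit the braces around singletons.

**Lemma 3.5.** *Either there is a voter $j$ such that $\mathcal W=\{A:j\in A\}$ or $\mathcal W=\{A:j\notin A\}$, or there are a coalition $D$ and a voter $j$ pivotal at $D$ such that $D$ and $D\triangle j$ are both critical.*

*Proof.* Assume that the second alternative fails. We first show:

$(\ast)$ If $\ell$ is not pivotal at $A$, then $A$ is critical if and only if $A\triangle\ell$ is critical.

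By symmetry, it suffices to treat the case where $A$ is critical. Let $j$ be pivotal at $A$. By assumption $A\triangle j$ is not critical, so $j$ is its only pivotal voter. Thus $\ell$ changes the status of neither $A$ nor $A\triangle j$, and $j$ is pivotal at $A\triangle\ell$. This applies to at least two voters $j$, which proves $(\ast)$.

Let $\mathcal W'$ be obtained from $\mathcal W$ by reversing the status of every critical coalition. A coalition and its complement have the same pivotal voters, so $\mathcal W'$ is again a duel rule. In particular, there are $A$ and $j$ such that exactly one of $A$ and $A\triangle j$ belongs to $\mathcal W'$. By $(\ast)$, $j$ must be pivotal at $A$ for $\mathcal W$. Since the two statuses differ in both $\mathcal W$ and $\mathcal W'$, either both coalitions are critical or neither is. By assumption, neither is.

So $j$ is the only pivotal voter at both $A$ and $A\triangle j$. For any $\ell\ne j$, it follows that $j$ is pivotal at $A\triangle\ell$, and $(\ast)$ shows that neither $A\triangle\ell$ nor $A\triangle\ell\triangle j$ is critical. By induction, $j$ is the only pivotal voter at every coalition. This is the first alternative. ∎

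**Theorem 3.6.** *Let the pool contain at least four candidates, and let $f$ be duel-consistent and neutral on two-candidate profiles. Then $f$ is weakly independent of $(2/n)$-swap clones if and only if it is a dictatorship or an inverse dictatorship.*

*Proof.* Under a dictatorship or an inverse dictatorship every pair is safe, since we can remove a member that does not win.

Conversely, let $\mathcal W$ be the duel rule that $f$ respects, and suppose that the second alternative of Lemma 3.5 holds. After exchanging $D$ and $D\triangle j$ if necessary, $D$ is losing. Choose $\ell\ne j$ pivotal at $D$, and $i\ne j$ pivotal at $D\triangle j$. Then $I=\{i\}$, $J=\{j\}$ and $L=\{\ell\}$ contradict Lemma 3.3 with $h=1$.

Hence the first alternative holds for some voter $j$. Either the first choice of $j$ always beats all other candidates, or the last choice of $j$ always does, and $f$ elects that candidate. ∎

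Neutrality on duels excludes alphabetical tie-breaking, as well as quotas that protect an incumbent. Such devices do not help when the pool is large. We say that $f$ is *imposed* on a set $H$ of candidates if, on profiles over subsets of $H$, it always elects the best candidate in one fixed order.

**Theorem 3.7.** *For all $n$ and $m\ge4$, there is an integer $r$ with the following property. If the pool contains at least $r$ candidates, and $f$ is duel-consistent and weakly independent of $(2/n)$-swap clones, then there is a set $H$ of $m$ candidates on which $f$ is a dictatorship, an inverse dictatorship, or imposed.*

*Proof.* Fix a linear order $<$ on $r$ candidates. Color each set of four of them by the behavior of $f$ on all profiles over its subsets, after renaming its members $1,2,3,4$ in increasing order. The number of colors is finite and depends only on $n$. By Ramsey's theorem (Ramsey, 1930), if $r$ is large enough, there are $m+2$ candidates all of whose four-element subsets have the same color.

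Let $H$ consist of the $m$ smallest of these. Every subset of $H$ of size two, three or four is an initial segment of one of these four-element subsets. Thus, on profiles with at most four candidates from $H$, the rule $f$ commutes with order-preserving renamings within $H$.

We define a rule $g$ on a pool of four candidates, with voters $\{0\}\cup V$. Given a profile on $C$, choose an injection $\varphi:C\to H$ such that $x\succ_0y$ if and only if $\varphi(x)<\varphi(y)$. Rename the candidates by $\varphi$, apply $f$ to the ballots of $V$, and rename the winners back. The result does not depend on $\varphi$, and $g$ is neutral.

The restrictions of $\varphi$ can be used for all subprofiles. Hence $g$ is duel-consistent, and every pair of swap cost at most two is safe for $g$. By Theorem 3.6, $g$ is the dictatorship or inverse dictatorship of some $j\in\{0\}\cup V$.

If $j\in V$, then all duels in $H$ follow the ranking of $j$, or all follow its reverse. If $j=0$, they all follow $<$, or all follow its reverse. Duel-consistency extends this to all profiles on subsets of $H$. ∎

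In particular, for $n\ge2$ and an infinite pool, weak independence of $(2/n)$-swap clones fails for every anonymous duel-consistent rule that follows unanimous preferences in duels.

## 4 One Dissenting Voter

We now show that $2/n$ is the exact threshold. The useful property of a single dissenter is that no other dissenter orders the pair in the opposite way.

**Definition 4.1.** Candidate $x$ *shadows* $y$ if no voter $i$ has $y\succ_i z\succ_i x$ for some candidate $z$. Equivalently, every dissenter for $\{x,y\}$ prefers $x$ to $y$. A pair is *one-sided* if one of its members shadows the other.

**Definition 4.2.** Let $\mathcal W$ be a monotone duel rule. The *chain rule* scans the ballot of voter 1 from top to bottom. It *accepts* a candidate if that candidate beats all previously accepted candidates, and *rejects* it otherwise. The last accepted candidate wins.

The chain rule is resolute and neutral. It respects $\mathcal W$, because a candidate who beats all others is accepted and causes all later candidates to be rejected.

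**Theorem 4.3.** *For every monotone duel rule and any number of candidates, every one-sided pair is safe for the chain rule. In particular, the chain rule is weakly independent of $\alpha$-deletion clones for all $\alpha<2/n$.*

*Proof.* Let $x$ shadow $y$. For $z\notin\{x,y\}$ we have $N(z,x)\subseteq N(z,y)$, so by monotonicity,

$$\text{if } z \text{ beats } x, \text{ then } z \text{ beats } y.\tag{2}$$

Removing a rejected candidate does not change the list of accepted candidates. We may therefore assume that both $x$ and $y$ are accepted, and we show that $y$ can be removed.

Suppose first that $y$ is scanned before $x$. Since $x$ shadows $y$, voter 1 ranks $y$ immediately above $x$. In $P_{-y}$, the scan is unchanged before $x$, and $x$ is still accepted. By (2), any later candidate that fails to beat $y$ also fails to beat $x$. So the accepted list of $P_{-y}$ is that of $P$ without $y$. As $y$ was not last in this list, the winner is unchanged.

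Suppose now that $x$ is scanned before $y$. Again by (2), the accepted list of $P_{-y}$ is that of $P$ without $y$. If $y$ does not win in $P$, the winner is unchanged. If $y$ wins, note that no candidate $z$ was accepted between $x$ and $y$. Such a $z$ would beat $x$, hence $y$, and $y$ would have been rejected. So $x$ wins in $P_{-y}$, and the pair is safe.

Finally, for $\alpha<2/n$, a pair of $\alpha$-deletion clones has at most one dissenter, so it is one-sided. ∎

The *majority chain rule* is obtained when $\mathcal W$ is majority voting, with ties broken by voter 1 if $n$ is even. It has several other standard properties.

**Proposition 4.4.** *The majority chain rule is a Condorcet rule. It always elects a Pareto-optimal member of the Smith set, and removing a candidate outside the Smith set does not change its winner. In a pair of perfect clones, conditions 1 and 2 of Definition 2.2 hold for the removal of either member.*

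*Proof.* Members of the Smith set beat all non-members. So the first member scanned is accepted, no non-member is accepted after it, and no non-member ever causes the rejection of a member. This proves the claims about the Smith set and the Condorcet property.

If all voters prefer $x$ to $y$, then $x$ is scanned first. If $x$ is accepted, then $y$ is rejected. If $x$ is rejected, then an accepted candidate beats $x$, and also beats $y$ by (2). So $y$ never wins.

Let $x$ and $y$ be perfect clones with $x\succ_1y$. If $y$ is rejected, it can be removed. If $y$ is accepted, then so is $x$, and $y$ can be removed by the proof of Theorem 4.3. Finally, $P_{-x}$ is $P_{-y}$ with $x$ renamed $y$, so by neutrality $x$ can be removed as well. ∎

Theorems 3.4 and 4.3 together give the threshold.

**Corollary 4.5.** *Let $n\ge3$ be odd, and let the pool contain at least four candidates. There is a Condorcet rule that is weakly independent of $\alpha$-deletion clones (resp. $\beta$-swap clones) if and only if $\alpha<2/n$ (resp. $\beta<2/n$).*

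## 5 Relaxing the Condorcet Criterion

By Theorem 3.4, a rule that tolerates $k\ge 4$ dissenters among $n\ge 16k$ voters must fail to select, as its unique winner, some Condorcet winner whose margins are all at least $\lfloor k/2\rfloor-1$. For four candidates, this bound has the right order. The rule that shows this is a variant of IRV in which one candidate receives a small advantage.

**Theorem 5.1.** *Let the pool contain exactly four candidates, let $k\ge1$ be an integer, and let $n\ge16k$. There is an anonymous and resolute rule that*

1. *decides duels by majority, with ties broken alphabetically,*
2. *elects $x$ whenever $M_{x,y}>3k$ for all $y\ne x$, and*
3. *is weakly independent of $(k/n)$-deletion clones.*

*Proof.* Call a pair *close* if it has at most $k$ dissenters, and call a candidate as in item 2 a *strong winner*. Let $w(x,y)$ be the winner of a duel as in item 1, and let $p(z)$ be the number of first places of $z$ in the profile under consideration. Fix a candidate $s$, and put $\gamma=k+\frac12$.

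The rule elects the strong winner if there is one. Otherwise it proceeds as follows.

- With two candidates $x,y$, it elects $w(x,y)$.
- With three candidates, the score of $z$ is $p(z)-\gamma$ if $s$ wins the duel between the other two, and $p(z)$ otherwise. A candidate of lowest score is eliminated, with ties broken alphabetically, and the winner of the remaining duel is elected.
- With four candidates, it elects the alphabetically first *admissible* candidate. A candidate is admissible if electing it makes every close pair safe.

If there is a strong winner, every pair is safe, since we can remove a member other than the strong winner. Pairs in two-candidate profiles are always safe. It remains to check three-candidate profiles and to show that an admissible candidate always exists.

*Three candidates.* Suppose that there is no strong winner. Let $\{x,y\}$ be close, and let $z$ be the third candidate. If $x$ or $y$ is eliminated, removing it leaves the winner unchanged. If $z$ is eliminated, then $p(z)\le p(x)+\gamma$ and $p(z)\le p(y)+\gamma$, so $p(z)\le(n+2\gamma)/3$. A voter who prefers $z$ to $x$ either ranks $z$ first or is a dissenter. There are at most $(n+2\gamma)/3+k<n/2$ such voters, and the same holds for $y$. Thus

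$$\text{if } z \text{ is eliminated, then } w(x,z)=x \text{ and } w(y,z)=y,\tag{3}$$

and the pair is again safe.

*Four candidates.* Since $6k<n$, some voter ranks every close pair adjacently. The close pairs therefore form a subgraph of a path on four vertices. If some candidate $y$ belongs to all close pairs, then the winner of $P_{-y}$ is admissible. Two cases remain.

*Case 1: the close pairs are $\{a,b\}$, $\{b,c\}$ and $\{c,d\}$.* All but at most $3k$ voters cast $a\succ b\succ c\succ d$ or its reverse. We claim that $w(a,d)$ wins the restriction to $\{a,z,d\}$ for both $z\in\{b,c\}$.

In this restriction $p(z)\le3k$, so $M_{z,a}+M_{z,d}\le2p(z)\le6k$ and $z$ is not a strong winner. The claim is clear if $a$ or $d$ is a strong winner, or if $z$ is eliminated. If $a$ is eliminated, then $p(a)\le3k+\gamma$, so $p(d)\ge n-6k-\gamma>n/2$ and the winner is $d=w(a,d)$. The case where $d$ is eliminated is symmetric. Every close pair contains $b$ or $c$, so $w(a,d)$ is admissible.

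*Case 2: there are exactly two close pairs $X$ and $Y$, and they are disjoint.* We call them *sides*, and assume that $s\in X$. Suppose that, for some $x\in X$ and $y\in Y$, the winners of $P_{-x}$ and $P_{-y}$ lie on the same side. If this side is $X$, the winner of $P_{-y}$ is admissible. If it is $Y$, the winner of $P_{-x}$ is admissible.

Assume for a contradiction that no such $x$ and $y$ exist. Then both removals from $X$ give winners on one side, and both removals from $Y$ give winners on the other side.

Consider the $2\times2$ table with rows $X$ and columns $Y$ that records the side of each duel winner. Close pairs are safe in three-candidate profiles. So the winning side on $X\cup\{y\}$ appears in column $y$, and the winning side on $Y\cup\{x\}$ appears in row $x$. Hence one side appears in both columns and the other appears in both rows, which forces a checkerboard pattern. We can therefore write $X=\{s,x\}$ and $Y=\{y,y'\}$ with

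$$w(s,y)=s,\qquad w(s,y')=y',\qquad w(x,y)=y,\qquad w(x,y')=x.$$

Each three-candidate restriction consists of one side and a third candidate, who wins one duel and loses the other. Its two margins differ by at most $2k$, so both have absolute value at most $2k$. Hence there is no strong winner, and by (3) the third candidate is not eliminated.

For $z\in Y$, let $\delta(z)$ be the value of $p(s)-p(x)$ in the restriction to $\{s,x,z\}$. Only dissenters for $Y$ contribute differently to $\delta(y)$ and $\delta(y')$, each by at most one. So $|\delta(y)-\delta(y')|\le k$.

The winner on $\{s,x,y\}$ lies in $Y$ only if $s$ is eliminated, which requires $\delta(y)\le-\gamma$. The winner on $\{s,x,y'\}$ lies in $Y$ only if $x$ is eliminated, which requires $\delta(y')\ge0$. Since $\gamma>k$, these cannot both hold. So some removal from $Y$ gives a winner in $X$.

Similarly, for $z\in X$, let $\delta'(z)$ be the value of $p(y)-p(y')$ in the restriction to $\{z,y,y'\}$. Then $|\delta'(s)-\delta'(x)|\le k$. A winner in $Y$ requires $\delta'(s)\le-\gamma$ on $\{s,y,y'\}$, and $\delta'(x)\ge0$ on $\{x,y,y'\}$. So some removal from $X$ also gives a winner in $X$, a contradiction. ∎

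For odd $n$, this rule coincides with majority rule on two candidates. That property alone rules out the strong axiom (Delemazure, 2026, Theorem 4.2). Theorem 5.1 shows that it does not rule out the weak axiom on a pool of four candidates. In particular, Theorem 3.6 would be false without the requirement that a candidate who wins all its duels is elected.

## 6 Discussion and Further Remarks

For odd $n\ge3$ and at least four candidates, the best Condorcet rules tolerate exactly one dissenter. The failure of Ranked Pairs and Schulze for fixed $\alpha>0$ is therefore shared by every Condorcet rule. Theorem 4.3 also locates the difficulty: it arises only when dissenters disagree about which of the two clones is better.

Our impossibility theorems concern rules that elect a candidate who wins every pairwise comparison, so they do not apply to rules such as IRV. For even $n\ge6$, they show that Condorcet rules tolerate between one and three dissenters, and we do not know the exact number.

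The chain rule gives a special role to one voter. This voter can be drawn by lot, and the guarantee then holds for every draw. Some asymmetry is necessary for $n=3$: the first paragraph of the proof of Lemma 3.2 uses only pairs with one dissenter, and it forces a single winner in the symmetric Condorcet cycle. We leave open whether an anonymous Condorcet rule can tolerate one dissenter for any number of candidates.

Finally, Theorem 5.1 is limited to a pool of four. It would be interesting to know whether a margin of $O(k)$ suffices for arbitrarily many candidates, or whether the required margin must grow with their number.
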